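# Quantum Mirror Methods for Submodular Maximization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quantum value queries are needed to maximize a monotone submodular function under general constraints. Let $\mathcal K$ be a matroid polytope, a matching polytope, a packing polytope with polynomially many rows and feasible singletons, or an intersection of polynomially many of these. Let $\chi$ be the least number with $\mathbf 1/\chi\in\mathcal K$. We prove that $\sqrt\chi\cdot\mathrm{poly}(\log n,1/\epsilon)$ queries give a $(1-1/e-\epsilon)$-approximation to the multilinear relaxation over $\mathcal K$. We also prove that, for every such polytope, any constant factor requires $\tilde\Omega(\sqrt\chi)$ queries. In particular, the quantum query complexity over any matroid is the square root of its covering number, up to logarithmic factors. The algorithm is a stochastic mirror method whose iterates are never written down. They are sampled by a parallel quantum search and projected using only those samples.

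## 1 Introduction

Many selection and allocation problems ask for a feasible subset of $n$ elements that maximizes a monotone submodular function $f$. A standard way to handle constraints such as matroids, matchings and budgets is to solve the relaxation
$$\mathrm{OPT}=\max_{x\in\mathcal K}F(x)\tag{1.1}$$
and then round [3, 4]. Here $F$ is the multilinear extension of $f$, and $\mathcal K$ is a polytope describing the constraints. The usual measure of cost is the number of evaluations of $f$. For matroids, the classical worst-case cost is $\tilde\Theta(n)$ [6, 7].

Queries in superposition can do better. Jiang, Sun, Yao, Ye, Zhang and Zhang [2] recently reached the factor $1-1/e-\epsilon$ under the constraint $|S|\le k$ with $\tilde O_\epsilon(\min\{\sqrt n,n/k\})$ quantum queries. We know of no sublinear bound for a general matroid. The difficulty is that methods for (1.1) maintain dense iterates and gradients, which are expensive to read. This raises the following question.

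> How does the quantum query complexity of (1.1) depend on the polytope $\mathcal K$?

We answer it in terms of the covering number $\chi=\min\{c:\mathbf 1/c\in\mathcal K\}$. A second parameter $d$, defined in Section 2, is $O(\log n)$ for all the polytopes named in the abstract.

- A stochastic mirror method finds a point of expected value at least $(1-1/e-\epsilon)\mathrm{OPT}$ with $\sqrt\chi\cdot\mathrm{poly}(d,\log n,1/\epsilon)$ queries.
- For each individual polytope, every constant-factor algorithm makes $\Omega(\sqrt{\chi/d})-1$ queries.

These bounds have several consequences. First, every matroid can be handled with $\tilde O(\sqrt n)$ queries. Second, polylogarithmically many queries suffice when $\chi$ is bounded, as for forests in planar graphs or matchings in graphs of bounded degree. Third, submodular welfare with $p$ bidders needs only $\tilde O(\sqrt p)$ queries per bidder, with polylogarithmic dependence on the number of items.

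Our starting point is the work of Hassani, Soltanolkotabi and Karbasi [1]. They showed that first-order stationarity certifies a constant approximation over any convex set, and that mirror ascent attains this certificate on average from a single stochastic gradient per step. Continuous greedy, by contrast, can fail with such gradients. For us, one stochastic gradient is the vector of marginal values against one known set. After $t$ steps, the whole iterate is therefore determined by a short list of known objects, even though we have not evaluated its coordinates. We show how to continue the method from this description.

## 2 Submodular maximization with a quantum oracle

Let $f:2^{[n]}\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$ and $n\ge2$. Write $f(X\mid Z)=f(X\cup Z)-f(Z)$. The multilinear extension $F(x)$ is the expected value of a set that contains each $i$ independently with probability $x_i$.

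For $x\in\mathbb R^n_+$, let $R(x)$ contain each $i$ independently with probability $1-e^{-x_i}$, and put $G(x)=\mathbb E f(R(x))$. The union of independent copies of $R(x)$ and $R(x')$ is distributed as $R(x+x')$. The function $G$ is monotone, concave along nonnegative directions, and at most $F$ on $[0,1]^n$. Its derivatives are
$$\partial_iG(x)=\mathbb E f(i\mid R(x)).\tag{2.1}$$

A query is the unitary $|S\rangle|u\rangle\mapsto|S\rangle|u\oplus f(S)\rangle$, with values represented exactly. Two queries apply any phase that depends on $f(S)$. The polytope is known, and only queries to $f$ are counted.

We consider down-closed polytopes in $[0,1]^n$ that contain the unit vectors. Each can be written as
$$\mathcal K=\{x\ge0:Ax\le b\},\qquad 0\le A_{ji}\le1,\quad b_j\ge1 .$$
Then $\chi=\max_j\langle A_j,\mathbf 1\rangle/b_j$ lies in $[1,n]$. We let $d\ge1$ be any number with
$$\sum_je^{-db_j}\le1.\tag{2.2}$$
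This allows exponentially many rows, provided few of them have a small right-hand side. Appendix A gives examples. For a nonnegative vector $\lambda$ indexed by the rows, write $|\lambda|=\langle b,\lambda\rangle$.

## 3 Background and related work

Continuous greedy attains the factor $1-1/e$ for (1.1) [3]. Terao [6] gives this factor, up to $\epsilon$, for matroids with nearly linear query complexity. Peng and Rubinstein [7] prove a nearly linear classical lower bound, already for a cardinality constraint. The closest quantum work is [2], which treats the unconstrained and cardinality cases and shows that exceeding $1-1/e$ takes exponentially many queries. A cardinality constraint has $\chi=n/k$, so our bound also lowers the polynomial part of theirs. We do not compete on logarithmic factors. Quantum submodular minimization is studied in [8].

The stationarity inequality of [1] goes back to Chekuri, Vondrák and Zenklusen [4]. The random rescaling that raises its factor from $1/2$ to $1-1/e$ is due to Filmus and Ward [9] and Zhang et al. [10]. Weighted entropies and several learning rates per coordinate appear in online learning [11, 12]. Access to multiplicative weights through samples is used by Clarkson [13] and in quantum semidefinite programming [14]. Our union bound over constraints is in the spirit of Karger's sampling arguments [15].

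Our quantum routine also has familiar ingredients. It estimates many marginals at once by Fourier sampling [16, 17]. It searches by small rotations and repeated tests, as in interaction-free measurement [18], with nested tests reminiscent of [19]. The lower bound uses the hybrid argument of [20]. What has to be supplied here is a projection computed from samples, a way to re-evaluate old gradients, and a bound on the interference between simultaneous searches.

## 4 Algorithms and main results

Throughout, $0<\epsilon\le1/10$ and $\Lambda=(d+\ln n)/\epsilon$.

### 4.1 Characterizing the query complexity

**Theorem 4.1 (Upper bound).** There is a quantum algorithm that makes $\sqrt\chi\,\Lambda^{O(1)}$ queries and returns $x\in\mathcal K$ with $\mathbb EF(x)\ge(1-1/e-\epsilon)\mathrm{OPT}$.

**Theorem 4.2 (Lower bound).** Fix $\mathcal K$ and $c\in(0,1]$. Suppose a quantum algorithm makes at most $Q$ queries and, for every monotone submodular $f$, returns $x\in\mathcal K$ with $\mathbb EF(x)\ge c\,\mathrm{OPT}$. Then
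$$Q\ge\frac c{48}\sqrt{\frac\chi{d+8}}-1.$$

Swap rounding turns a point $x$ of a matroid polytope into a random independent set of expected value at least $F(x)$, without evaluating $f$ [5]. The two theorems therefore settle the discrete problem as well.

**Corollary 4.3.** Fix $c\in(0,1-1/e)$. For every loopless matroid with rank function $r$, the quantum query complexity of finding an independent set of expected value at least $c$ times the optimum is $\sqrt{\max_{S\ne\emptyset}|S|/r(S)}$, up to factors polylogarithmic in $n$ and an additive constant.

Submodular welfare is the case of a partition matroid with $\chi=p$. For matchings and matroid intersections, the contention resolution schemes of [4] likewise round without further queries.

### 4.2 Stochastic mirror method with implicit iterates

After one query we may assume $f([n])=1$, so that $\mathrm{OPT}\ge1/n$. The parameters $T,N,M,1/\beta,1/\delta$ below are $\Lambda^{O(1)}$ and are fixed in Section 6. That section also defines *negligible*, which amounts to a sufficiently small inverse polynomial in $n\Lambda$.

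The right step size for an element depends on its unknown contribution to the optimum. We therefore keep one copy of it at each scale. Let $\mathcal A=\{1,\frac12,\dots,a_0\}$, where $a_0$ is the largest power of two not exceeding $\epsilon/n^2$, and let $\mathcal E=[n]\times\mathcal A$. For $y\in\mathbb R_+^{\mathcal E}$ define
$$x(y)_i=\sum_ay_{ia},\qquad\Phi(y)=\sum_{i,a}a\,y_{ia},\qquad y^\lambda_{ia}=y_{ia}\,e^{-(A^\top\lambda)_i/a}.$$
The mirror map is $\sum_{i,a}a\,y_{ia}(\ln y_{ia}-1)$. Its Bregman projections onto our constraints have the form $y\mapsto y^\lambda$.

**Definition 4.4 (Samples and estimates).** For $w\in\mathbb R^{\mathcal E}_+$, draw fresh independent exponential variables $\xi_{ia}$ of mean one, and set
$$W^-=\{(i,a):\xi_{ia}\le w_{ia}\},\qquad W^+=\{(i,a):\xi_{ia}\le e^\beta w_{ia}\}.$$
A *sample* of $w$ is any set $W$ with $W^-\subseteq W\subseteq W^+$. We write $\overline W\subseteq[n]$ for the elements that have a copy in $W$. An *estimate* of $y$ is $\hat y=\frac1{\beta N}\sum_{l=1}^N\mathbf 1_{W_l}$, where the $W_l$ are samples of $\beta y$.

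Samples are enough to project.

**Proposition 4.5 (Projection).** Let $x(y)\in2\mathcal K$. From $O(\log(n/\epsilon))$ estimates of vectors of the form $y^{\lambda'}$, one can compute $\lambda\ge0$ such that, except with negligible probability,
$$x(y^\lambda)\in(1+\epsilon)\mathcal K\qquad\text{and}\qquad\Phi(y^\lambda)\le\Phi(y)-|\lambda|.\tag{4.1}$$

A quantum query examines many elements together, so it measures the marginal of each in the presence of the others. To make their presence harmless, we maintain a small explicit *reserve* $q$, built from samples of the iterates, and measure all marginals on top of it.

> **Algorithm 1: Mirror ascent from samples.**
>
> Set $q=0$ and run $\lceil1/\epsilon\rceil$ epochs. In each epoch, set $q^-=q$, let every coordinate of $y_1$ be $a_0/|\mathcal E|$, and for $t=1,\dots,T$ do the following.
>
> 1. **Project.** Apply Proposition 4.5 to $y_t$ to get $\lambda_t$, and let $z_t=y_t^{\lambda_t}$. Draw an estimate $\hat z_t$ and record the candidate $(x(\hat z_t)+q^-)/(1+3\epsilon)$.
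> 2. **Draw a gradient.** Draw $\theta_t\in[0,1]$ with density $e^{\theta-1}/(1-1/e)$. Let $Z_t=\overline W$ for a sample $W$ of $\theta_tz_t$.
> 3. **Extend the reserve.** Set $q_{t,0}=q$. For $m=1,\dots,M$, draw a sample $W$ of $z_t$ and set $q_{t,m}=q_{t,m-1}+\delta(\mathbf 1_{\overline W}+\mathbf 1/\chi)$. Set $q=q_{t,M}$.
> 4. **Update.** Define, without computing them,
> $$g^t_{s,ia}=\frac1M\sum_{m=0}^{M-1}\mathbb E_R\min\{f(i\mid Z_s\cup R(q_{t,m})),\,a\}\qquad(s\le t),$$
> $$y_{t+1,ia}=y_{1,ia}\exp\Big(\frac1a\sum_{s\le t}\big(\epsilon\,g^t_{s,ia}-(A^\top\lambda_s)_i\big)\Big).$$
>
> Pick one recorded candidate uniformly at random. Output it if it lies in $\mathcal K$, and output $0$ otherwise.

Step 4 re-evaluates the old gradients against the current reserve. They can only decrease, so
$$y_{t+1,ia}\le z_{t,ia}\exp(\epsilon g^t_{t,ia}/a)\le e^\epsilon z_{t,ia}.\tag{4.2}$$

### 4.3 Quantum sampling method

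It remains to supply the samples. For the analysis, define the *repaired execution* by replacing any invalid sample with $W^-$, and any failed projection with a multiplier satisfying (4.1). It agrees with the real execution until the first failure. By (4.1) and (4.2), it always has $x(y_t)\in2\mathcal K$.

**Theorem 4.6 (Sampling).** Each sample requested by Algorithm 1 can be produced with $\sqrt\chi\,\Lambda^{O(1)}$ queries. In the repaired execution, each request fails with negligible probability.

The sampler gives each element a qubit and turns it from $|0\rangle$ to $|1\rangle$ in $O(\sqrt\chi)$ small rotations. After each rotation, a joint test resets the elements that do not belong in the sample. Elements near the threshold give noisy answers and could destroy the coherence of the other qubits. A schedule of slightly different thresholds keeps their amplitudes small when they are tested.

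## 5 Conclusion

For the standard constraint polytopes, the quantum query complexity of the monotone multilinear relaxation is $\sqrt\chi$ up to polylogarithmic factors, and this holds polytope by polytope. The upper bound depends on the tolerance of mirror ascent to single-sample gradients.

The polynomial in $\Lambda$ has high degree, and we have not analyzed gate complexity. We leave open non-monotone objectives, and polytopes for which $d$ is polynomial in $n$, where our two bounds do not meet.

## 6 Proofs

Let $\zeta=(n\Lambda)^{-C}$ and $L=\ln(1/\zeta)$ for a large constant $C$. A quantity is *negligible* if it is at most $(n\Lambda L)^{O(1)}\zeta^{\Omega(1)}$, with implied constants independent of $C$. We choose $C$ so that the total of all negligible errors is below $\epsilon/n\le\epsilon\,\mathrm{OPT}$.

Let $H=2^h$ be the least power of two with $H\ge3\sqrt\chi$. The other parameters are chosen in the following order.

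| Purpose | Parameters |
|---|---|
| Mirror steps | $T=\lceil\epsilon^{-2}\ln(2\lvert\mathcal E\rvert/a_0)\rceil$ |
| Projection | $U=\lceil\log_2(32n/(\epsilon a_0))\rceil$, $\ \sigma=\epsilon/(20U)$ |
| Estimates | $\beta=\sigma/(5\lvert\mathcal A\rvert)$, $\ N=\lceil2(d+L)/\beta^3\rceil$ |
| Search | $I=\lceil\log_2(n/\zeta)\rceil$, $\ \gamma=\beta/(60I(h+1)^2)$ |
| Test accuracy | $\alpha=\gamma/(16T)$, $\ \mu_0=\alpha a_0$, $\ \mathcal G=\{(1+\alpha)^{-j}:j=0,1,\dots\}\cap[\mu_0,1]$ |
| Test size | $P=\lceil L/\alpha^2\rceil$, $\ J=\lceil9L/\alpha\rceil$, $\ k_0=\lceil J\log_2(1/\mu_0)\rceil$, $\ M_0=\lceil k_0/\alpha\rceil$ |
| Reserve | $M_1=\lceil90LTP^2\lvert\mathcal G\rvert\rceil$, $\ M=M_0M_1$, $\ \delta=\epsilon/((5+d+L)\lceil1/\epsilon\rceil TM)$ |
| Groups | $D=\lceil18/\delta\rceil$ |

All integer parameters in the table, and $|\mathcal G|$, are $\Lambda^{O(1)}$. Also $D\ge M$, and $\ln(2/\mu_0)\le L$ for large $C$.

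### 6.1 Proof of the projection step (Proof of Proposition 4.5)

Put $\Psi_y(\lambda)=\Phi(y)-\Phi(y^\lambda)$. We first show that one estimate is accurate for all multipliers at once.

**Lemma 6.1.** Let $x(y)\in2\mathcal K$ and let $\hat y$ be an estimate of $y$. Except with negligible probability,
$$|\Psi_{\hat y}(\lambda)-\Psi_y(\lambda)|\le\sigma|\lambda|\ \text{ for all }\lambda\ge0,\qquad Ax(\hat y)\le Ax(y)+\sigma b.$$

**Proof.** For a vector $\kappa$ of nonnegative integers indexed by the rows, let
$$\varphi_\kappa(i)=1-\prod_j(1-A_{ji})^{\kappa_j}\le\min\{1,(A^\top\kappa)_i\}.$$
Then $\sum_iy_{ia}\varphi_\kappa(i)\le2|\kappa|$. We claim that, for all $a$ and $\kappa$ simultaneously,
$$\Big|\sum_i(\hat y_{ia}-y_{ia})\varphi_\kappa(i)\Big|\le5\beta|\kappa|.\tag{6.1}$$

It suffices to consider the two estimates built from the sets $W^-_l$ and from the sets $W_l^+$. Their inclusion probabilities lie between $(1-\beta)\beta y_{ia}$ and $e^\beta\beta y_{ia}$, so the bias in (6.1) is at most $3\beta|\kappa|$. Before division by $\beta N$, each sum consists of independent $[0,1]$ variables with total mean at most $3\beta N|\kappa|$. By Bernstein's inequality, it deviates by more than $2\beta^2N|\kappa|$ with probability at most $2e^{-\beta^3N|\kappa|/2}\le2e^{-(d+L)|\kappa|}$. The claim follows from a union bound, since (2.2) gives
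$$\sum_{\kappa\ne0}e^{-(d+L)|\kappa|}\le\sum_{k\ge1}\Big(\sum_je^{-(d+L)b_j}\Big)^k\le2\zeta.$$

Now let the $\kappa_j$ be independent Poisson variables with means $\lambda_j/a$. Then $\mathbb E\varphi_\kappa(i)=1-e^{-(A^\top\lambda)_i/a}$ and $\mathbb E|\kappa|=|\lambda|/a$. Average (6.1), multiply by $a$, and sum over scales. This gives the first assertion, as $5\beta|\mathcal A|=\sigma$. The second is (6.1) for unit vectors $\kappa$, summed over scales. ∎

We now project repeatedly onto slowly growing multiples of $\mathcal K$. Start with $w_1=y$. For $u=1,\dots,U$, draw an estimate $\hat w_u$, choose
$$\nu_u\in\arg\max_{\nu\ge0}\ \Psi_{\hat w_u}(\nu)-c_u|\nu|,\qquad c_u=1+6u\sigma,$$
and set $w_{u+1}=w_u^{\nu_u}$. The maximum exists because $\Psi_{\hat w_u}$ is continuous and bounded. Return $\lambda=\sum_u\nu_u$.

Assume that Lemma 6.1 holds in every round. Compare $\nu_u$ with $0$ and with $\nu_u+\nu$, and use $\Psi_{w_{u+1}}(\nu)=\Psi_{w_u}(\nu_u+\nu)-\Psi_{w_u}(\nu_u)$. We obtain
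$$\Psi_{w_u}(\nu_u)\ge(c_u-\sigma)|\nu_u|,\qquad\Psi_{w_{u+1}}(\nu)\le(c_u+\sigma)|\nu|+2\sigma|\nu_u|\quad(\nu\ge0).\tag{6.2}$$
Summing the first inequality over $u$ gives $\Phi(y)-\Phi(y^\lambda)\ge|\lambda|$.

Combining both inequalities at $\nu=\nu_{u+1}$ gives $|\nu_{u+1}|\le|\nu_u|/2$. Since $|\nu_1|\le\Phi(y)\le2n$, we get $|\nu_U|\le\epsilon a_0/8$.

Finally, let $\nu$ equal $\sigma a_0$ on row $j$ and zero elsewhere. Then $\Psi_{y^\lambda}(\nu)\ge(1-\sigma)\sigma a_0\langle A_j,x(y^\lambda)\rangle$. So (6.2) with $u=U$ yields
$$(1-\sigma)\langle A_j,x(y^\lambda)\rangle\le(c_U+\sigma)b_j+\epsilon/4\le(1+0.6\epsilon)b_j .$$
This proves (4.1). ∎

### 6.2 Proof of the stochastic mirror method (Proof of Theorem 4.1)

The algorithm requests $\Lambda^{O(1)}$ samples, so Theorem 4.6 gives the query bound. Repairs occur with negligible probability and $f\le1$. We may therefore analyze the repaired execution.

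**Feasibility.** Consider a sample in Step 3. The set $\overline{W^+}$ has independent coordinates, with mean vector in $2\mathcal K$. Hence $\mathbb E\exp\langle A_j,\mathbf 1_{\overline W}\rangle\le e^{4b_j}$. Markov's inequality and (2.2) show that $\mathbf 1_{\overline W}\in(4+d+L)\mathcal K$ except with probability $\zeta$. By the choice of $\delta$, the final reserve lies in $\epsilon\mathcal K$ except with negligible probability. Together with (4.1) and Lemma 6.1, this makes every candidate feasible, again up to negligible probability.

**Regret.** Fix an epoch, with initial reserve $q^-$ and final reserve $q^+$. By (4.1), (4.2) and $g^t_{t,ia}\le a$,
$$\Phi(y_{t+1})\le\Phi(y_t)-|\lambda_t|+\epsilon(1+\epsilon)\langle g_t^t,z_t\rangle .$$
Since $\Phi(y_1)\le a_0$, summing gives
$$\sum_t|\lambda_t|\le a_0+\epsilon(1+\epsilon)\sum_t\langle g^t_t,z_t\rangle.\tag{6.3}$$
Every coordinate of $y_{T+1}$ is at most $2$. Taking logarithms and using the choice of $T$,
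$$\sum_tg^T_{t,ia}\le\frac1\epsilon\sum_t(A^\top\lambda_t)_i+\epsilon Ta.\tag{6.4}$$

**From regret to value.** For a set $O$ and $i\in O$, let $a_i$ be the smallest scale that is at least $f(i\mid O\cap[i-1])$. Then $\sum_{i\in O}a_i\le2f(O)+na_0$. For every set $Z$,
$$f(O)-f(Z)\le\sum_{i\in O}f\big(i\mid Z\cup(O\cap[i-1])\big)\le\sum_{i\in O}\min\{f(i\mid Z),a_i\}.$$
Put $\Xi=G(q^+)-G(q^-)$. By submodularity, raising the reserve from $q^-$ to $q^+$ increases $\mathbb E_Rf(Z_t\cup R(\cdot))$ by at most $\Xi$. Thus
$$\sum_{i\in O}g^T_{t,ia_i}\ge f(O)-\mathbb E_Rf(Z_t\cup R(q^-))-\Xi .$$
Let $O$ be an independent rounding of an optimal point $x^*$. Then $\mathbb Ef(O)=\mathrm{OPT}$ and $\mathbb E\sum_{i\in O}(A^\top\lambda_t)_i\le|\lambda_t|$. Combining this with (6.3) and (6.4), and using $na_0\le\mathrm{OPT}$ and $a_0/\epsilon\le\epsilon T\,\mathrm{OPT}$, we get
$$(1-4\epsilon)\mathrm{OPT}-\Xi\le\frac1T\sum_t\Big[\mathbb E_Rf(Z_t\cup R(q^-))+(1+\epsilon)\langle g^t_t,z_t\rangle\Big].\tag{6.5}$$

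Let $\phi_t(\theta)=G(\theta x(z_t)+q^-)$. Condition on $\theta_t$ and on the history before Step 2. The set $Z_t$ lies between a copy of $R(\theta_tx(z_t))$ and a copy of $R(e^\beta\theta_tx(z_t))$. By concavity, the first term in the bracket has expectation at most $e^\beta\phi_t(\theta_t)$. By (2.1), the inner product has expectation at most $\phi_t'(\theta_t)$. Moreover,
$$\int_0^1e^{\theta-1}\big(\phi_t(\theta)+\phi_t'(\theta)\big)\,d\theta=\phi_t(1)-\phi_t(0)/e\le\phi_t(1).$$

The values $\Xi$ of all epochs sum to the value of $G$ at the final reserve, whose expectation is at most $2\,\mathrm{OPT}$. Averaging (6.5) over epochs therefore gives, for a uniformly random epoch and step,
$$\mathbb E\phi_t(1)\ge\Big(1-\frac1e\Big)\frac{1-6\epsilon}{1+\epsilon}\,\mathrm{OPT}.$$

**The explicit output.** Let $\hat z^-\le\hat z_t$ be the estimate built from the sets $W_l^-$. Its coordinates are independent, and
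$$\mathbb Ee^{-\hat z^-_{ia}}\le\exp\big(-N(1-\beta)\beta z_{t,ia}(1-e^{-1/(\beta N)})\big)\le e^{-(1-\epsilon)z_{t,ia}}.$$
So $R(x(\hat z^-))$ stochastically dominates $R((1-\epsilon)x(z_t))$. It follows that $\mathbb EG(x(\hat z_t)+q^-)\ge(1-\epsilon)\mathbb E\phi_t(1)$. Dividing the point by $1+3\epsilon$ loses at most that factor, and $F\ge G$ on $\mathcal K$. The output has expected value at least $(1-1/e-O(\epsilon))\mathrm{OPT}$, and rescaling $\epsilon$ completes the proof. ∎

### 6.3 Proof of the quantum sampling method (Proof of Theorem 4.6)

In the first step of an epoch, all vectors are explicit and no queries are needed. Consider a request made in step $t+1\ge2$. It asks for a sample of $w=c\,y_{t+1}^\lambda$, with known $c\le1$ and $\lambda\ge0$.

We treat each scale separately. Fix $a$, draw the variables $\xi_i=\xi_{ia}$, and define the scores
$$v_i=\ln\frac{w_{ia}}{\xi_i}=v^0_i+\frac\epsilon a\sum_{s\le t}g^t_{s,ia},\tag{6.6}$$
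where $v_i^0$ is known. We must find a set between $\{i:v_i\ge0\}$ and $\{i:v_i\ge-\beta\}$. Write $x=x(z_t)$. By (4.2),
$$\{i:v_i\ge-\beta\}\subseteq\{i:\xi_i\le2x_i\}.\tag{6.7}$$

#### 6.3.1 Preliminary lemmas

A *ladder* is a random chain with $Q_0=R(q_{t,0})$ and $Q_m=Q_{m-1}\cup R(q_{t,m}-q_{t,m-1})$ for $1\le m\le M$. It can be drawn without queries. Define the relative drop
$$\Delta_i(B,X)=\frac{f(i\mid B)-f(i\mid B\cup X)}{f(i\mid B)+\mu_0}\in[0,1],$$
which is increasing in $X$. Let $S_{1/D}$ keep each element of $S$ independently with probability $1/D$. For a given ladder and $s\le t$, put
$$\Delta_i^*(S)=\sum_{m<M}\mathbb E\,\Delta_i(Z_s\cup Q_m,S_{1/D}).$$

**Lemma 6.2.** Fix $i$ and $s$, and condition on the history before Step 3 of step $t$. Let $\nu=2x+\mathbf 1/\chi$, and let $S^+\sim R(\nu)$ be independent of that step's reserve samples and of the ladder. Then $\Pr[\Delta_i^*(S^+)>9L]\le2\zeta$.

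**Proof.** Reveal the reserve samples and the increments of the ladder alternately. Given the past, the next increment contains a product set in which each element $j$ has probability at least
$$\max\{(1-e^{-\delta})(1-e^{-x_j}),\,1-e^{-\delta/\chi}\}\ge\frac\delta6\max\{x_j,1/\chi\}\ge\frac{\nu_j}D .$$
Let $\Delta^{(m)}$ be the relative drop caused by the actual increment after $Q_m$. Its conditional mean is therefore at least $\eta_m=\mathbb E_R\,\Delta_i(Z_s\cup Q_m,R(\nu/D))$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_m(\eta_m/2-\Delta^{(m)})$ is a supermartingale. Telescoping $\ln(f(i\mid Z_s\cup Q_m)+\mu_0)$ gives $\sum_m\Delta^{(m)}\le\ln(2/\mu_0)\le L$. Hence $\sum_m\eta_m\le4L$ except with probability $\zeta$.

Fix such a ladder, and let $\varphi(X)=\sum_{m<M}\Delta_i(Z_s\cup Q_m,X)\le D$. Realize $S^+$ as the union of independent sets $X_1,\dots,X_D\sim R(\nu/D)$. Given $S^+$, each $X_l$ stochastically dominates $S^+_{1/D}$. By Jensen's inequality,
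$$\mathbb Ee^{\Delta_i^*(S^+)}\le\mathbb E\exp\Big(\frac1D\sum_l\varphi(X_l)\Big)\le\Big(1+\frac2D\sum_m\eta_m\Big)^D\le e^{8L}.$$
Markov's inequality finishes the proof. ∎

A *probe* of a set $X$, with base $B$ and unit $\mu$, acts on $n$ fresh qubits. Draw a bias $\rho$ uniformly from $[0,1]$. Rotate each qubit of $X$ to $\sqrt{1-\rho}\,|0\rangle+\sqrt\rho\,|1\rangle$, apply $|R\rangle\mapsto e^{\mathrm if(B\cup R)/\mu}|R\rangle$, and undo the rotations. This uses two queries.

For $i\in X$, a relative phase $u$ on qubit $i$ makes it read $1$ with probability $4\rho(1-\rho)\sin^2(u/2)$. The final rotations of the other qubits do not affect this probability. So qubit $i$ reads $1$ with probability
$$\mathbb E\Big[4\rho(1-\rho)\sin^2\frac{f(i\mid B\cup R)}{2\mu}\Big],\tag{6.8}$$
where $R$ keeps each element of $X-i$ independently with probability $\rho$. Put $p(u)=\frac23\sin^2(u/2)$.

To estimate $g^t_{s,ia}$ for all $i$ in a set $S$, we average $P$ independent *trials* of the following form.

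1. Draw a ladder and a uniform offset $o\in\{0,\dots,M_1-1\}$. Let $B_k=Z_s\cup Q_{o+(k-1)M_1}$ for $k=1,\dots,M_0$.
2. For each $k$ and each $\mu\in\mathcal G$, do the following $P$ times. Assign the elements of $[n]$ independently and uniformly to $D$ groups, and probe the part of $S$ in each group with base $B_k$ and unit $\mu$. Say that $i$ *passes* $(k,\mu)$ if at least a $p(1)-2\alpha$ fraction of its $P$ bits are $1$.
3. Return $\frac1{M_0}\sum_k\min\{\tilde u_k,a\}$ for element $i$, where
$$\tilde u_k=\max\Big(\{2^{-k/J}\}\cup\{\mu\,2^{-(k-k')/J}:k'\le k,\ i\text{ passes }(k',\mu)\}\Big).$$

Substituting these estimates for all $s\le t$ into (6.6) gives numbers $\hat v_i$.

Call $S$ *typical* if $\Delta^*_i(S)\le9L$ for every $i$ and every trial. Subsets of typical sets are typical. Call $(k,\mu)$ *heavy* for $i$ if $f(i\mid B_k)>4\mu$. The decaying maximum in item 3 makes heavy pairs irrelevant, which we need in Lemma 6.4.

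**Lemma 6.3.** Fix $S$ and the history, and suppose the probes are measured. There is only a negligible probability that $S$ is typical and one of the following fails for some $i\in S$:

(i) $|\hat v_i-v_i|\le\gamma$;

(ii) $\hat v_i$ is unchanged if all pairs heavy for $i$ are declared not passed.

**Proof.** Fix $i$ and a trial, and let $u_k=f(i\mid B_k)$, a nonincreasing sequence. Call $k$ *stable* if $\mathbb E\Delta_i(B_k,S_{1/D})\le\alpha$. If $S$ is typical, at most $J$ indices are unstable.

If $u_k\le(1-12\alpha)\mu$, then (6.8) is at most $p(1-12\alpha)\le p(1)-3\alpha$. If $k$ is stable and $\mu\le u_k\le2\mu$, the other members of the group of $i$ lower its marginal by at most $3\alpha\mu$ in expectation. As $|p'|\le1/3$, each bit then has mean at least $p(1)-\alpha$. By Hoeffding's inequality, we may assume that $i$ passes every pair of the second kind and none of the first.

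For stable $k$, this gives $\min\{\tilde u_k,a\}\ge\min\{u_k,a\}-2\alpha a$. Indeed, either $u_k<2\mu_0$, or some $\mu\in\mathcal G$ has $\mu\le u_k\le(1+\alpha)\mu$. For $k>k_0$, it gives
$$\tilde u_k\le\max\{\mu_0,\ u_{k-k_0}/(1-12\alpha)\},$$
so $\min\{\tilde u_k,a\}\le\min\{u_{k-k_0},a\}+14\alpha a$.

Since $J\le k_0\le\alpha M_0$, the value of the trial is within $15\alpha a$ of $\frac1{M_0}\sum_k\min\{u_k,a\}$. The latter quantities are independent across trials, lie in $[0,a]$, and have mean $g^t_{s,ia}$. A second use of Hoeffding's inequality bounds the error of the average by $16\alpha a$. This proves (i), as $16\alpha T=\gamma$.

For (ii), let $(k,\mu)$ be heavy. If $k\le J$, then $\mu<1/4<2^{-k/J}$. Otherwise some $k'\in[k-J,k]$ is stable, and $i$ passes a non-heavy pair $(k',\mu')$ with $\mu'\ge u_{k'}/2$. Then $\mu'2^{-(k-k')/J}\ge u_k/4>\mu$. In both cases another term dominates the heavy pair at index $k$, and hence at all later indices. ∎

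#### 6.3.2 A coherent test

The *test with threshold $\tau$* acts on a register holding a set $S$, with fresh classical randomness and fresh ancillas. Controlled on $S$, it runs all the probes above without measuring them. It writes the bit $[i\in S\text{ and }\hat v_i<\tau]$ to a flag qubit for each $i$, and then undoes the probes. Finally it XORs the flags into $S$, which removes the flagged elements. The test uses $\Lambda^{O(1)}$ queries.

Call $i$ *borderline* if $|v_i-\tau|\le\gamma$. For the analysis we use an *ideal test*, which differs only in the flags. A non-borderline $i\in S$ is flagged exactly when $v_i<\tau$. A borderline $i\in S$ is flagged as before, but with its heavy pairs declared not passed. The two rules agree on outcomes that satisfy (i) and (ii) of Lemma 6.3.

Before its last XOR, the ideal test maps $|S\rangle$ to $|S\rangle|\Gamma_S\rangle$, where $\Gamma_S$ is the state of the flags and probe qubits. The next lemma bounds how much this state reveals about the elements that are clearly above the threshold.

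**Lemma 6.4.** Fix ladders for which $S$ is typical, and let $Y$ be the set of borderline elements of $S$. In expectation over offsets, groups and biases,
$$\mathbb E\sum_{j\in S:\ v_j>\tau+\gamma}\|\Gamma_S-\Gamma_{S-j}\|^2\le|Y|.$$

**Proof.** Index the probes by $r$, with sets $X_r$, bases $B_r$, units $\mu_r$ and biases $\rho_r$. Let
$$Y_r=\{i\in Y\cap X_r:f(i\mid B_r)\le4\mu_r\}.$$
The ideal flags read only the qubits $(r,i)$ with $i\in Y_r$. Hence
$$\Gamma_S=\mathsf V^{-1}\mathsf P^{-1}\mathsf C\,\mathsf P\,\mathsf V|0\rangle .$$
Here $\mathsf V$ is the product of the initial rotations, $\mathsf P$ is the product of the phases, and the unitary $\mathsf C$ acts only on the flags and those qubits.

Fix $j$ as in the sum. It is neither flagged nor borderline. So $\Gamma_{S-j}$ is given by the same formula, with $\mathsf P$ replaced by the phase $\mathsf P_j$ that treats every qubit $(r,j)$ as $0$. The rotations of those qubits then cancel.

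Decompose according to the basis values $R_r\subseteq X_r\setminus Y_r$ of the qubits that $\mathsf C$ does not touch. The squared weight of a block is its probability when each $R_r$ keeps elements independently with probability $\rho_r$. On a block, $\mathsf P=e^{\mathrm i\Theta}\mathsf P_j$ with $\Theta$ diagonal. By submodularity, the entries of $\Theta$ lie in an interval of length
$$\ell_j=\sum_{r:\,j\in R_r}\frac{f(j\mid B_r\cup(R_r-j))-f(j\mid B_r\cup(R_r-j)\cup Y_r)}{\mu_r}.$$
A scalar phase cancels under conjugation. Thus $\|e^{-\mathrm i\Theta}\mathsf Ce^{\mathrm i\Theta}-\mathsf C\|\le\min\{2,\ell_j\}$ on the block, and $\|\Gamma_S-\Gamma_{S-j}\|^2\le2\,\mathbb E_R\ell_j$.

Let $\phi_r(\rho_r)=\mathbb E_Rf(Y_r\mid B_r\cup R_r)$. Differentiating one element at a time gives
$$-\phi_r'(\rho_r)=\sum_{j\in X_r\setminus Y_r}\mathbb E_R\big[f(j\mid B_r\cup(R_r-j))-f(j\mid B_r\cup(R_r-j)\cup Y_r)\big].$$
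So $\sum_j\mathbb E_R\ell_j\le-\sum_r\phi'_r(\rho_r)/\mu_r$. Averaging over the uniform bias turns $-\phi_r'$ into
$$\phi_r(0)-\phi_r(1)\le\sum_{i\in Y_r}\big[f(i\mid B_r)-f(i\mid B_r\cup(X_r-i))\big]\le5\mu_r\sum_{i\in Y_r}\Delta_i(B_r,X_r-i).$$

Finally, fix $i\in Y$ and one trial. Averaged over groups and the offset, the sum of $\Delta_i(B_r,X_r-i)$ over the probes containing $i$ is at most $|\mathcal G|P\Delta_i^*(S)/M_1$. There are at most $TP$ trials. The total is therefore at most $90LTP^2|\mathcal G|\,|Y|/M_1\le|Y|$. ∎

#### 6.3.3 The search

Let $\omega=\pi/(2H)$ and $\beta_u=-\beta+u\beta/I$. We perform rounds $u=1,\dots,I$.

In round $u$, draw $\tau$ uniformly from the middle third of $[\beta_{u-1},\beta_u]$, and set $\tau_l=\tau+3\gamma l$ for $l=0,\dots,h$. All intervals $[\tau_l-\gamma,\tau_l+\gamma]$ lie strictly inside $[\beta_{u-1},\beta_u]$. Start with $n$ qubits in state $|0\rangle$. For $k=1,\dots,H$:

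1. Rotate by the angle $\omega$ the qubit of every element not yet found.
2. Apply the test with threshold $\tau_{l(k)}$, where $2^{l(k)}$ is the largest power of two dividing $k$.

Then measure the qubits and declare the observed elements found. After the last round, return all elements found. The query cost is $IH\Lambda^{O(1)}=\sqrt\chi\,\Lambda^{O(1)}$.

**Reduction to ideal tests.** Run one round with ideal tests, and let $S_k$ denote the outcome of a hypothetical measurement just before test $k$. An element with $v_i<-\beta$ is reset by every test, so it is never found. Such elements belong to $S_k$ independently, each with probability at most $\sin^2\omega\le1-e^{-1/\chi}$.

By (6.7), we can therefore couple $S_k\subseteq S^+$, where $S^+$ is the union of $\{i:\xi_i\le2x_i\}$ and an independent copy of $R(\mathbf 1/\chi)$. The variables $\xi_i$ are fresh, so Lemma 6.2 applies. Thus $S_k$ is typical except with negligible probability.

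On the ideal state at time $k$, the outputs of the real and ideal tests differ in norm by at most twice the square root of the probability that their flags disagree. By Lemma 6.3, this is negligible in expectation. Summing over $k$, the real and ideal rounds are within negligible total variation distance.

**Borderline elements have small amplitude.** Let $\mathcal Y_l$ be the set of elements not yet found that are borderline for $\tau_l$. They are reset by every ideal test of a higher level. If $l(k)=l$, then $k-2^l$ is zero or has a higher level.

Each rotation increases the norm of the $|1\rangle$ component of a qubit by at most $\omega$, and tests never increase it. For every choice of the classical randomness, it follows that
$$\mathbb E|S_k\cap\mathcal Y_l|\le(2^l\omega)^2|\mathcal Y_l|.\tag{6.9}$$

**Most remaining elements are found.** Let $n_u$ be the number of elements with $v_j\ge\beta_u$ that are not found after round $u$. The random choice of $\tau$ gives
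$$\mathbb E|\mathcal Y_l|\le\frac{6\gamma I}\beta\,\mathbb En_{u-1}=\frac{\mathbb En_{u-1}}{10(h+1)^2}.\tag{6.10}$$

Fix an element $j$, not found before round $u$, with $v_j\ge\beta_u$. Suppose every ideal test produced $\Gamma_{S-j}$ in place of $\Gamma_S$. Then qubit $j$ would undergo only its $H$ rotations and would end in $|1\rangle$. Replace the tests one at a time, starting from the last. For fixed classical randomness, this gives
$$\Pr[j\text{ is missed}]^{1/2}\le\sum_{k=1}^H\big(\mathbb E\|\Gamma_{S_k}-\Gamma_{S_k-j}\|^2\big)^{1/2}.$$

Apply Minkowski's inequality over $j$ and the classical randomness. The randomness of test $k$ is fresh, so Lemma 6.4 applies whenever $S_k$ is typical. At most $H/2^l$ tests have level $l$. Up to negligible terms, (6.9) and (6.10) yield
$$(\mathbb En_u)^{1/2}\le\sum_k\big(\mathbb E|S_k\cap\mathcal Y_{l(k)}|\big)^{1/2}\le\frac\pi2\sum_{l=0}^h(\mathbb E|\mathcal Y_l|)^{1/2}\le\frac12(\mathbb En_{u-1})^{1/2}.$$

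Hence, for the real round too, $\mathbb En_u\le\frac12\mathbb En_{u-1}$ plus a negligible term. As $n_0\le n$, the value $\mathbb En_I$ is negligible. Except with negligible probability, we find every element with $v_i\ge0$ and none with $v_i<-\beta$. ∎

### 6.4 Proof of the lower bound (Proof of Theorem 4.2)

Let $\ell=d+8$ and $\eta=c/24$. We may assume $\chi\ge\ell$. Choose a row $j$ attaining $\chi$ and put $w=A_j/b_j\in[0,1]^n$. Then $w([n])=\chi$, and $\langle w,x\rangle\le1$ on $\mathcal K$. Let $O$ contain each element independently with probability $\ell/\chi$, and consider the monotone submodular function
$$f_O(S)=\min\{1,\ \eta\,w(S)+w(S\cap O)\}.$$

For each row $j'$, an exponential moment bound gives $\Pr[\langle A_{j'},\mathbf 1_O\rangle>3\ell b_{j'}]\le e^{-\ell b_{j'}}$. So $\mathbf 1_O/(3\ell)\in\mathcal K$ except with probability $e^{-8}$. By the Chernoff bound, $w(O)\ge\ell/2$ except with probability $1/e$. When both events hold, this point has value at least
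$$1-\prod_{i\in O}\Big(1-\frac{w_i}{3\ell}\Big)\ge1-e^{-1/6}.$$
Thus $\mathbb E\,\mathrm{OPT}\ge1/12$.

Let $x_i(O)$ be the expected $i$-th coordinate of the output on $f_O$. Any $x\in\mathcal K$ has value at most $\eta+\sum_{i\in O}w_ix_i$. The approximation guarantee therefore implies
$$\eta\le\mathbb E\sum_{i\in O}w_ix_i(O)=\frac\ell\chi\,\mathbb E\sum_iw_i\,x_i(O+i).\tag{6.11}$$

The functions $f_O$ and $f_{O+i}$ differ only on sets $S\ni i$ with $w(S)<1/\eta$. Let $m_{ki}$ be the squared amplitude on those sets in the $k$-th query of the run on $f_O$. Then $\sum_iw_im_{ki}\le1/\eta$.

Defer all measurements and change the oracle one query at a time. The final states on $f_O$ and $f_{O+i}$ are within distance $2\sum_k\sqrt{m_{ki}}$. Since output coordinates lie in $[0,1]$,
$$\sqrt{x_i(O+i)}\le\sqrt{x_i(O)}+2\sum_k\sqrt{m_{ki}}.$$
Minkowski's inequality with weights $w_i$ gives $\sum_iw_ix_i(O+i)\le(1+2Q/\sqrt\eta)^2$. Together with (6.11), this yields $Q\ge\frac\eta2\sqrt{\chi/\ell}-1$. ∎

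## Appendix A: Polytopes with a Logarithmic Parameter $d$

We use Edmonds' descriptions of the matroid and matching polytopes; see [21].

**Packing constraints.** With $m$ rows in addition to the bounds $x_i\le1$, condition (2.2) holds for $d=1+\ln(m+n)$.

**Matroids.** The polytope of a loopless matroid is given by $x\ge0$ and $\sum_{i\in S}x_i\le r(S)$ for the nonempty flats $S$. A flat of rank $k$ is spanned by $k$ elements, so there are at most $n^k$ of them. Hence $d=\ln(2n)$ suffices. Here $\chi=\max_{S\ne\emptyset}|S|/r(S)$.

**Matchings.** Consider a graph with $n$ edges and no isolated vertices. Its matching polytope has at most $2n$ degree constraints, each with right-hand side $1$. It also has one constraint with right-hand side $k$ for each set of $2k+1$ vertices, and there are at most $(2n)^{2k+1}$ such sets. Hence $d=O(\log n)$.

**Intersections.** If $p$ polytopes each satisfy (2.2) with parameter $d$, then their intersection satisfies it with $d+\ln p$, because every $b_j\ge1$. The covering number of the intersection is the largest of the $p$ covering numbers.
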